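# Encoder-decoder approximation in Skorohod spaces: universality and the sharp price of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gödeke and Fernsel gave conditions under which one sequence of encoder-decoder architectures approximates a continuous operator uniformly on all compact sets. They left open whether Skorohod spaces of real-valued càdlàg functions satisfy their condition on the output space. We prove that they do. For $\mathcal D([0,1])$ with the usual $J_1$ metric, we then determine how stable the encoders and decoders can be when the decoder is defined on the whole latent space. In contrast to Banach spaces with the bounded approximation property, no convergent sequence of encoders and decoders has a common modulus of continuity. The obstruction is topological: there are arbitrarily small loops that cannot be contracted within a ball of fixed radius. On the unit ball of $p$-variation, $p\ge1$, the best error attainable when the product of the two Lipschitz constants is at most $L\geq1$ has order $L^{-1/p}$, with no restriction on the latent dimension. The best Hölder exponent of a convergent sequence on this ball is $1/(p+1)$. Finally, one sequence, independent of the compact set and of $p$, has asymptotically the optimal order of sensitivity to latent errors on all these balls.

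## 1 Introduction

An encoder-decoder architecture approximates an operator $G:\mathcal X\to\mathcal Y$ by a composition

$$\mathcal X\xrightarrow{\;E\;}\mathbb R^n\xrightarrow{\;\varphi\;}\mathbb R^m\xrightarrow{\;D\;}\mathcal Y,$$

where $\varphi$ is usually a neural network. DeepONets [2, 14] are the best-known example. Gödeke and Fernsel [8] distinguish two kinds of universality for such architectures:

> **(A)** For each compact $K\subseteq\mathcal X$, some sequence of architectures converges to $G$ uniformly on $K$.
>
> **(B)** One sequence of architectures converges to $G$ uniformly on every compact $K\subseteq\mathcal X$.

They prove (B) for continuous operators between metric spaces with suitable encoder-decoder approximation properties (EDAPs). Their condition on the output space is the following.

**Definition 1.1 (Output-EDAP [8]).** A metric space $\mathcal Y$ has the output-EDAP if there are continuous maps $E_n:\mathcal Y\to\mathbb R^{w(n)}$ and uniformly continuous maps $D_n:\mathbb R^{w(n)}\to\mathcal Y$ such that $D_n\circ E_n\to\mathrm{id}$ uniformly on every compact set.

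One of their principal non-linear examples is the Skorohod space, the standard space of paths with jumps. They treat it as an input space, using discontinuous sampling encoders. Whether it has the output-EDAP is left open in [8, Section 3.2.2].

Definition 1.1 allows the moduli of continuity to deteriorate with $n$. These moduli matter, because the network makes its error in the latent space and the decoder amplifies that error. In a separable Banach space with the bounded approximation property (BAP), both Lipschitz constants can be kept bounded. We ask how much of this survives in the Skorohod space $(\mathcal D,d)$ on $[0,1]$.

**Definition 1.2 (Stability).** A *pair* consists of continuous maps $E:\mathcal D\to Z$ and $D:Z\to\mathcal D$, where $Z$ is any finite-dimensional normed space. Its *stability modulus* is $\omega_D\circ\omega_E$, the composition of the two moduli of continuity. For $K\subseteq\mathcal D$ and $L\ge1$ put

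$$\operatorname{err}(K,L):=\inf\Big\{\sup_{f\in K}d(f,DEf):\ (E,D)\text{ a pair with }\operatorname{Lip}(E)\operatorname{Lip}(D)\le L\Big\}.$$

The dimension and the norm of $Z$ are free, so $\operatorname{err}(K,L)$ is the part of the error that no increase in latent dimension can remove.

### 1.1 Related work on approximation and stability

**Universal approximation.** Statement (A) holds for all locally convex input and output spaces [17]. Metric output spaces are studied in [12], where barycentre maps turn measure-valued approximants into point-valued ones. Signature methods approximate functionals of càdlàg paths on compact sets [5]. For Skorohod spaces, the closest result to ours is the input-EDAP proved in [8].

**Stable approximation.** Lipschitz encoders and decoders underlie the stable manifold widths of Cohen, DeVore, Petrova and Wojtaszczyk [4], and Definition 1.2 adapts their notion. For Banach spaces, uniformly Lipschitz finite-dimensional approximation of the identity is equivalent to the BAP [9]. Liu and Shen [13] study recovery with a common modulus in Banach spaces, and [7] uses 1-Lipschitz pairs in Hilbert spaces. Topological lower bounds for continuous encoders go back to [6]. Those bounds concern the latent dimension, whereas ours hold in every dimension. We know of no earlier bounds of this kind for the Skorohod metric.

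**Parametrization of paths.** Our construction uses several classical ideas:

- the parametrizations of curves by Whitney [18] and Morse [16];
- Hölder reparametrization by variation [3];
- the Fréchet–Kuratowski embedding and McShane's extension formula [15].

Lipschitz extension for maps into spaces of finite subsets of the line was studied by Kovalev [11]. We need a related statement for compact subsets and prove it directly.

### 1.2 Contribution

All paths are real-valued. The quantitative results concern the metric $d$ on $\mathcal D([0,1])$ and pairs in the sense of Definition 1.2.

- **Skorohod spaces are admissible output spaces.** Both $\mathcal D([0,R])$ and $\mathcal D([0,\infty))$ have the output-EDAP (Theorems 4.4 and A.1). This answers the question in [8].

- **The property cannot be made uniformly stable.** If $D_nE_n\to\mathrm{id}$ uniformly on compact sets, then $\omega_{D_n}(\omega_{E_n}(\delta))\to\infty$ for every $\delta>0$. Moreover, any prescribed stability modulus already fails on a single compact set (Corollary 2.5).

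- **The trade-off between accuracy and stability is determined up to constants.** On the unit ball $V_p$ of $p$-variation, $\operatorname{err}(V_p,L)$ has order $L^{-1/p}$. For step functions with at most $k$ jumps and values in $[0,1]$, the error drops from at least $1/40$ to zero when $L$ has order $k$ (Corollary 4.2). The optimal Hölder exponent on $V_p$ is $1/(p+1)$ (Theorem 4.3).

- **One sequence serves all $p$.** A single sequence with 1-Lipschitz encoders has, as $n\to\infty$, the optimal order of sensitivity to latent errors on every $V_p$ (Theorem 4.4 and Remark 4.5).

The lower bounds use that the decoder has a convex domain, as it does in Definition 1.1. They concern $\omega_D\circ\omega_E$, and we make no claim about the modulus of the composite map $D\circ E$.

### 1.3 Outline

Section 2 proves the topological lower bound. Section 3 constructs encoders and decoders, and Section 4 combines the two into matching estimates. Section 5 gives consequences for operators and for barycentres. The half-line is treated in the appendix.

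### 1.4 Notation

We write $\|\cdot\|$ for the supremum norm of a function and $|\cdot|_\infty$ for the maximum norm on $\mathbb R^n$. Let $\Lambda$ be the set of increasing homeomorphisms of $[0,1]$. The space $\mathcal D=\mathcal D([0,1])$ of càdlàg functions carries the metric

$$d(f,g)=\inf_{\lambda\in\Lambda}\max\{\|\lambda-\mathrm{id}\|,\ \|f-g\circ\lambda\|\}.$$

It is separable, and step functions are dense in it even for $\|\cdot\|$ [1, Section 12].

The set $\mathcal S_{k,a}$ consists of the step functions with at most $k$ jumps and values in $[0,a]$. For $p\ge1$, let $\operatorname{var}_p(f,t)$ be the supremum of $\sum_i|f(t_i)-f(t_{i-1})|^p$ over all partitions of $[0,t]$, and put

$$V_p:=\{f\in\mathcal D:\ \|f\|\le1,\ \operatorname{var}_p(f,1)\le1\}.$$

Note that $\mathcal S_{k,a}\subseteq V_p$ if $ka^p\le1$. For a map $F$ between metric spaces, $\omega_F(\delta)$ is the supremum of the distance between $Fx$ and $Fy$ over all $x,y$ at distance at most $\delta$. The Hausdorff distance is $d_H$.

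## 2 A topological obstruction to stability

Consider a long train of narrow spikes whose heights rise and fall slowly. Sliding the spikes by one period under a fixed envelope gives a closed loop in $\mathcal D$. This loop is very small, because neighbouring spikes have almost the same height. We show that it nevertheless winds around a hole whose size is comparable to the tallest spike. Throughout this section, $m\in\mathbb N$ and $a>0$ are fixed.

### 2.1 Loops of step functions

**Definition 2.1.** Let $\ell=\min\{a,1\}/(8m+20)$ and $I(x)=[\tfrac12+2\ell x,\ \tfrac12+2\ell x+\ell)$. For $\mu\in[1,m]$ and $\theta\in[0,1]$ define

$$H_\mu(x):=\min\Big\{1,\Big(1-\frac{|x|-1}{\mu}\Big)_+\Big\},\qquad \gamma_\mu(\theta):=a\sum_{k\in\mathbb Z}H_\mu(k+\theta)\,\mathbf 1_{I(k+\theta)}.$$

Let $K_{m,a}$ be the set of all functions $\gamma_\mu(\theta)$.

**Lemma 2.2.** *The map $(\mu,\theta)\mapsto\gamma_\mu(\theta)$ is continuous, and $\gamma_\mu(0)=\gamma_\mu(1)$. The set $K_{m,a}$ is a compact subset of $\mathcal S_{4m+4,a}$. The loop $\gamma_m$ has diameter at most $a/m$.*

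*Proof.* Only terms with $|k+\theta|<m+1$ are non-zero, and there are at most $2m+2$ of them. Shifting the index gives $\gamma_\mu(0)=\gamma_\mu(1)$.

All intervals $I(x)$ with $|x|\le m+2$ lie in $[\frac14,\frac34]$. Let $\lambda\in\Lambda$ be the translation by $2\ell(\theta'-\theta)$ on $[\frac14,\frac34]$, extended affinely on both sides. This time change aligns the spikes with equal index. Since $H_\mu$ is $1/\mu$-Lipschitz,

$$d\big(\gamma_\mu(\theta),\gamma_{\mu'}(\theta')\big)\le\max\Big\{2\ell|\theta-\theta'|,\ \frac a\mu|\theta-\theta'|+a\|H_\mu-H_{\mu'}\|\Big\}.$$

This gives continuity and compactness. The diameter bound follows from $2\ell\le a/m$. ∎

### 2.2 A circle-valued phase

Let $W$ be the set of all $g\in\mathcal D$ with $d(g,f)<a/10$ for some $f\in K_{m,a}$. For $0<t<1$ write $J_g(t)=|g(t)-g(t-)|/a$, and call $t$ *tall* for $g$ if $J_g(t)>4/5$. Let $\chi$ equal $0$ on $[0,\frac15]$, equal $1$ on $[\frac25,\infty)$, and be affine in between. Thus $\chi$ is 5-Lipschitz.

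**Lemma 2.3.** *Every $g\in W$ has a tall time $t^*$. The value*

$$\Theta(g):=\sum_{0<t<t^*}\chi(J_g(t))\quad\bmod 1$$

*does not depend on the choice of $t^*$, and $\Theta:W\to\mathbb R/\mathbb Z$ is continuous.*

*Proof.* The sum is finite, because a càdlàg function has only finitely many jumps above any positive size. Choose $f\in K_{m,a}$ and $\lambda\in\Lambda$ with $\|g\circ\lambda-f\|<a/10$. Then $|J_g(\lambda t)-J_f(t)|<1/5$ for all $t$. Since $J_f$ attains the value $1$, the function $g$ has a tall time.

Suppose that $\lambda t_1<\lambda t_2$ are both tall for $g$. Then $J_f(t_1),J_f(t_2)>3/5$. The jump sizes of $f$ are first non-decreasing and then non-increasing. Hence every $t\in[t_1,t_2]$ has $J_f(t)=0$ or $J_f(t)>3/5$. It follows that $J_g(\lambda t)<1/5$ or $J_g(\lambda t)>2/5$, so $\chi(J_g(\lambda t))\in\{0,1\}$. The sums belonging to the two tall times therefore differ by an integer.

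Now let $g_n\to g$ in $W$, and choose $\lambda_n\in\Lambda$ with $\|g_n\circ\lambda_n-g\|\to0$. Then $J_{g_n}\circ\lambda_n\to J_g$ uniformly. If $t^*$ is tall for $g$, then $\lambda_nt^*$ is tall for $g_n$ for large $n$. For large $n$, only the finitely many $t$ with $J_g(t)>1/10$ contribute to $\sum_{t<t^*}\chi(J_{g_n}(\lambda_nt))$. Thus $\Theta(g_n)\to\Theta(g)$. ∎

### 2.3 The lower bound

The small loop $\gamma_m$ alone would only obstruct very accurate reconstruction. We therefore detect the winding on the large loop $\gamma_1$ and carry it to $\gamma_m$ along the parameter $\mu$.

**Theorem 2.4.** *Let $C$ be a convex subset of a normed space $Z$ of any dimension. Let $E:K_{m,a}\to C$ and $D:C\to\mathcal D$ be continuous, with*

$$d(f,DEf)<a/40\qquad\text{for all }f\in K_{m,a}.$$

*Then there are $f\in K_{m,a}$ and $z\in C$ such that*

$$\|z-Ef\|_Z\le\omega_E(a/m)\qquad\text{and}\qquad d(Dz,f)\ge a/10 .$$

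*In particular, $\omega_D(\omega_E(a/m))>3a/40$.*

*Proof.* **Step 1: the large loop.** Let $f=\gamma_1(\theta)$, and let $t^*$ be the left endpoint of $I(\theta)$. Then $J_f(t^*)=1$. Before $t^*$ there are only the spikes with indices $-2$ and $-1$, of heights $a\theta$ and $a$. Each contributes two jumps, so

$$\Theta(\gamma_1(\theta))=2\chi(\theta)\bmod1.$$

Hence the loop $\Theta\circ\gamma_1$ has degree $2$.

**Step 2: its reconstruction.** Put $g=DEf$ and choose $\lambda$ with $\|g\circ\lambda-f\|<a/40$. Then $|J_g\circ\lambda-J_f|<1/20$, so $\lambda t^*$ is tall for $g$. For $t<t^*$, the numbers $\chi(J_g(\lambda t))$ and $\chi(J_f(t))$ agree except possibly at the two endpoints of $I(\theta-2)$. At each of these they differ by less than $1/4$.

Thus $\Theta(g)$ and $\Theta(f)$ are less than $1/2$ apart on $\mathbb R/\mathbb Z$. Two loops that are never antipodal are homotopic, so $\Theta\circ D\circ E\circ\gamma_1$ has degree $2$.

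**Step 3: the small loop.** The map $DE$ sends $K_{m,a}$ into $W$. Letting $\mu$ run from $1$ to $m$ shows that $\Theta\circ D\circ E\circ\gamma_m$ also has degree $2$.

Let $C_0\subseteq C$ be the convex hull of the loop $E\circ\gamma_m$. This loop is contractible in $C_0$. If $D(C_0)\subseteq W$, the degree would be $0$. Hence $Dz\notin W$ for some $z\in C_0$.

Take $f=\gamma_m(0)$. Then $d(Dz,f)\ge a/10$. By Lemma 2.2, the loop $E\circ\gamma_m$ lies in the closed ball of radius $\omega_E(a/m)$ around $Ef$, and so does $z$. Finally, $d(Dz,DEf)>a/10-a/40=3a/40$. ∎

**Corollary 2.5.**

1. *If pairs $(E_n,D_n)$ satisfy $D_nE_n\to\mathrm{id}$ uniformly on compact sets, then $\omega_{D_n}(\omega_{E_n}(\delta))\to\infty$ for every $\delta>0$.*
2. *Let $\Phi:(0,\infty)\to(0,\infty)$ satisfy $\Phi(\delta)\to0$ as $\delta\to0$. There is a compact set $K\subset\mathcal D$ with the following property. For each $M>0$ there is $c>0$ such that every pair with $\omega_D\circ\omega_E\le M\Phi$ has $\sup_{f\in K}d(f,DEf)\ge c$.*

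*Proof.* For (1), take $a$ arbitrarily large and $m\ge a/\delta$. Theorem 2.4 applies for all large $n$ and gives the lower bound $3a/40$.

For (2), choose $m_j$ with $\Phi(2^{-j}/m_j)\le4^{-j}$, and put $K=\{0\}\cup\bigcup_jK_{m_j,2^{-j}}$. This set is compact, because its compact pieces shrink to $0$. Choose $j$ with $M4^{-j}\le3\cdot2^{-j}/40$. By Theorem 2.4, we may take $c=2^{-j}/40$. ∎

**Remark 2.6.** The results of this section also hold for Billingsley's complete metric $d^\circ$ [1, Section 12]. It induces the same topology and, like $d$, dominates $\inf_\lambda\|f-g\circ\lambda\|$. The time changes in Lemma 2.2 have slopes $1+O(\ell)$, so it suffices to decrease $\ell$.

## 3 Construction of encoders and decoders

Averaging two paths with slightly different jump times splits each jump in two, so linear interpolation is unsuitable in $\mathcal D$. Instead, we run each path on a clock that advances whenever the path moves. A path is then described by a continuous profile, the set of clock values that it visits, and the map back to physical time. Each of these can be extended stably over the latent space.

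### 3.1 Oscillation numbers

The following quantities appear in the parametrizations of Whitney and Morse [16, 18].

**Definition 3.1.** For $f\in\mathcal D$, $k\in\mathbb N$ and $t\in[0,1]$ put

$$o_k(f,t):=\sup_{0\le t_0\le\dots\le t_k\le t}\ \min_{1\le i\le k}|f(t_i)-f(t_{i-1})|,\qquad o_k(f):=o_k(f,1).$$

These numbers are non-increasing in $k$ and non-decreasing in $t$.

**Lemma 3.2.**

1. *We have $|o_k(f,t)-o_k(g,\lambda t)|\le2\|f-g\circ\lambda\|$ for all $\lambda\in\Lambda$. In particular, $o_k$ is 2-Lipschitz on $\mathcal D$.*
2. *We have $o_k=0$ on step functions with fewer than $k$ jumps, and $o_k\le k^{-1/p}$ on $V_p$. Moreover, $o_k\to0$ uniformly on compact sets.*
3. *A uniformly bounded set $K\subset\mathcal D$ with $\sup_Ko_k\to0$ is totally bounded. For each $\varepsilon>0$, the set $V_p$ has a finite $\varepsilon$-net of step functions belonging to $V_p$.*

*Proof.* Part (1) and the first two claims of (2) follow from the definition. Density of step functions then gives $o_k\downarrow0$ pointwise, and Dini's theorem gives uniformity on compact sets.

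For (3), fix $\varepsilon>0$ and choose $k$ with $\sup_Ko_k<\varepsilon$. For $f\in K$ set $t_0=0$. As long as possible, let $t_{i+1}$ be the first time after $t_i$ at which $|f(t_{i+1})-f(t_i)|\ge\varepsilon$. By right-continuity these times are well defined, and there are fewer than $k$ positive ones. Holding the value $f(t_i)$ until the next such time gives a step function within $\varepsilon$ of $f$. It belongs to $V_p$ if $f$ does.

Consider two such step functions with the same number of jumps, where both or neither jump at $1$. If their jump times and values differ by at most $\varepsilon$, a piecewise affine time change shows that their distance is at most $\varepsilon$. Hence finitely many of these step functions form a $2\varepsilon$-net for $K$. ∎

### 3.2 Synthesis of paths

A *gauge* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(x)\ge x$. Every gauge is subadditive.

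For a non-empty compact set $R\subset\mathbb R$, let $\pi_R(x)$ be the largest point of $R$ nearest to $x$. The map $\pi_R$ is non-decreasing, right-continuous and constant near $\pm\infty$.

**Definition 3.3.** A *path datum* $P=(u,R,r,v)$ consists of a continuous function $u:\mathbb R\to\mathbb R$, a non-empty compact set $R\subset\mathbb R$, an increasing 1-Lipschitz bijection $r:\mathbb R\to(0,1)$, and a number $v$. It determines $\Psi P\in\mathcal D$ by

$$\Psi P(t)=u\big(\pi_R(r^{-1}(t))\big)\quad(0<t<1),\qquad \Psi P(0)=u(\min R),\qquad\Psi P(1)=v.$$

**Lemma 3.4.** *Let $P$ and $P'$ be path data, let $h=d_H(R,R')$, and assume $\omega_u\le\omega$ for a gauge $\omega$. Then*

$$d(\Psi P,\Psi P')\le\max\Big\{\|r-r'\|+h,\ \ \sup_{R'}|u-u'|+\omega(5h),\ \ |v-v'|\Big\}.$$

*Proof.* We first construct an increasing homeomorphism $\nu$ of $\mathbb R$ with

$$\|\nu-\mathrm{id}\|\le h,\qquad\|\pi_R-\pi_{R'}\circ\nu\|\le5h. \tag{1}$$

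We may assume $h>0$. A *gap* of $R$ is a bounded component of its complement. Call a gap of $R$ and a gap of $R'$ *matched* if both are longer than $2h$ and their corresponding endpoints differ by at most $h$.

The midpoints of distinct gaps of one set, both longer than $2h$, are more than $2h$ apart. The midpoints of matched gaps are at most $h$ apart. Hence the matching is finite, one-to-one and order preserving.

Every gap $(\alpha,\beta)$ of $R$ longer than $4h$ is matched. Indeed, $R'$ misses $(\alpha+h,\beta-h)$ and has points within $h$ of both $\alpha$ and $\beta$. The same holds with $R$ and $R'$ exchanged.

List the matched gaps of $R$ in increasing order as $(\alpha_j,\beta_j)$, $1\le j\le q$, with midpoints $c_j$. Put $\beta_0=\min R$, $\alpha_{q+1}=\max R$, $c_0=-\infty$ and $c_{q+1}=\infty$. Use primes for the corresponding quantities of $R'$.

Let $\nu$ be piecewise affine with $\nu(c_j)=c_j'$ and slope one on the two unbounded pieces. If $q=0$, let $\nu=\mathrm{id}$. Then $\|\nu-\mathrm{id}\|\le h$.

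Let $c_j\le x<c_{j+1}$. Unmatched gaps have length at most $4h$, so $\pi_R(x)$ is within $2h$ of the median of $\beta_j,x,\alpha_{j+1}$. Likewise, $\pi_{R'}(\nu x)$ is within $2h$ of the median of $\beta'_j,\nu x,\alpha'_{j+1}$. The two medians differ by at most $h$, which proves (1).

Now $\lambda=r'\circ\nu\circ r^{-1}$ extends to an element of $\Lambda$. For $t=r(x)$ we have

$$|\lambda t-t|=|r'(\nu x)-r(x)|\le h+\|r-r'\|,$$

$$|\Psi P(t)-\Psi P'(\lambda t)|=|u(\pi_Rx)-u'(\pi_{R'}\nu x)|\le\omega(5h)+\sup_{R'}|u-u'|.$$

The second bound extends to $t=0$ by right-continuity. At $t=1$ the difference is $|v-v'|$. ∎

### 3.3 Clocks

**Definition 3.5.** A *clock* is a non-decreasing, right-continuous step function $\tau:[0,1)\to[0,\infty)$ with $\tau(0)=0$. Given a step function $f$, a clock $\tau$ and a gauge $\omega$, put $\sigma(t)=t+\tau(t)$ and

$$R:=\overline{\sigma([0,1))},\qquad r^0(x):=\operatorname{Leb}\big(R\cap(-\infty,x]\big),\qquad u(x):=\inf_{0\le t<1}\big\{f(t)+\omega(|x-\sigma(t)|)\big\}.$$

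The *defect* of $(f,\tau,\omega)$ is

$$e:=\sup_{0\le s\le t<1}\big\{|f(t)-f(s)|-\omega(\sigma(t)-\sigma(s))\big\}\ge0.$$

The function $r^0$ is non-decreasing and 1-Lipschitz. It equals $0$ near $-\infty$ and $1$ near $+\infty$. It satisfies $r^0\circ\sigma=\mathrm{id}$ and $r^0\circ\pi_R=r^0$. Furthermore, $\omega_u\le\omega$ and $f-e\le u\circ\sigma\le f$ on $[0,1)$.

To make $r^0$ strictly increasing, we use for $\eta\in(0,1]$ the function

$$r^\eta(x):=(1-\eta)r^0(x)+\frac{\eta}{1+e^{-x}}. \tag{2}$$

It is an increasing 1-Lipschitz bijection onto $(0,1)$, and $\|r^\eta-r^0\|\le\eta$.

**Lemma 3.6.**

1. *We have $d\big(f,\Psi(u,R,r^\eta,f(1))\big)\le\max\{\eta,e\}$.*
2. *Let $\tilde f,\tilde\tau$ be another step function and clock, used with the same gauge. If $\lambda\in\Lambda$ and $\|\sigma-\tilde\sigma\circ\lambda\|\le\Delta$, then*

$$d_H(R,\tilde R)\le\Delta,\qquad\|r^0-\tilde r^0\|\le\Delta+\|\lambda-\mathrm{id}\|,\qquad\|u-\tilde u\|\le\|f-\tilde f\circ\lambda\|+\omega(\Delta).$$

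*Proof.* (1) Let $t_1<\dots<t_q$ be the jump times of $\tau$, and put $t_0=0$ and $t_{q+1}=1$. The gaps of $R$ are the intervals $(\sigma(t_j-),\sigma(t_j))$ for $1\le j\le q$. Denote their midpoints by $c_j$.

For small $\delta>0$, choose an increasing homeomorphism $\nu:(0,1)\to\mathbb R$ with $\nu(t_j)=c_j$ for $1\le j\le q$, and with $\nu(t)=\sigma(t)$ whenever $t$ has distance at least $\delta$ from $\{t_0,\dots,t_{q+1}\}$. Then $|\pi_R(\nu t)-\sigma(t)|\le\delta$ for all $t\in(0,1)$. Applying $r^0$ gives $|r^0(\nu t)-t|\le\delta$.

The time change $\lambda=r^\eta\circ\nu$ therefore satisfies $\|\lambda-\mathrm{id}\|\le\eta+\delta$. The synthesized path has the value $u(\pi_R\nu t)$ at $\lambda t$, and this is within $e+\omega(\delta)$ of $f(t)$. Let $\delta\to0$.

(2) The first bound is immediate. The third follows by substituting $\lambda t$ for $t$ in the infimum defining $\tilde u$ and using subadditivity.

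For the second bound, let $0\le t<r^0(x)$. Then $\sigma(t)\le x$, and so

$$\lambda t=\tilde r^0(\tilde\sigma(\lambda t))\le\tilde r^0(x+\Delta)\le\tilde r^0(x)+\Delta.$$

Hence $r^0(x)\le\tilde r^0(x)+\Delta+\|\lambda-\mathrm{id}\|$. The reverse inequality follows by symmetry. ∎

### 3.4 Landmark encoders and their decoders

Let $f_1,\dots,f_n$ be distinct step functions, which we call *landmarks*. The *landmark encoder* is

$$E:\mathcal D\to(\mathbb R^n,|\cdot|_\infty),\qquad Ef:=\big(d(f,f_1),\dots,d(f,f_n)\big).$$

It is 1-Lipschitz, and $|Ef-Ef_i|_\infty=d(f,f_i)$ for every $f\in\mathcal D$ and every $i$. Write

$$\rho_i(z):=|z-Ef_i|_\infty,\qquad\rho(z):=\min_i\rho_i(z),$$

so that $d(f_i,f_j)\le\rho_i(z)+\rho_j(z)$. Clocks $\tau_1,\dots,\tau_n$ for the landmarks are *compatible* if

$$\|\tau_i-\tau_j\circ\lambda\|\le\|f_i-f_j\circ\lambda\|\qquad\text{for all }i,j\text{ and all }\lambda\in\Lambda.$$

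**Proposition 3.7.** *Let the landmarks have compatible clocks, with defects $e_i$ for a gauge $\omega$. For every $\eta\in(0,1]$ there is a map $D:\mathbb R^n\to\mathcal D$ such that, for all $z,z'$ and $i$,*

$$d(Dz,Dz')\le83\,\omega(|z-z'|_\infty),\qquad d(DEf_i,f_i)\le\max\{\eta,e_i\}.$$

*Proof.* Let $u_i,R_i,r_i^0$ be the data from Definition 3.5, and write $d_{ij}=d(f_i,f_j)$. Apply Lemma 3.6(2) with $\Delta=2\max\{\|\lambda-\mathrm{id}\|,\|f_i-f_j\circ\lambda\|\}$ and take the infimum over $\lambda$. This gives

$$d_H(R_i,R_j)\le2d_{ij},\qquad\|r_i^0-r_j^0\|\le3d_{ij},\qquad\|u_i-u_j\|\le3\omega(d_{ij}). \tag{3}$$

Also $|f_i(1)-f_j(1)|\le d_{ij}$. For $z\in\mathbb R^n$, omit the argument of $\rho_i$ and $\rho$, and define

$$u_z:=\min_i\{u_i+3\omega(\rho_i)\},\qquad r_z^0:=\min_i\{r_i^0+3\rho_i\}-3\rho,\qquad v_z:=\min_i\{f_i(1)+\rho_i\},$$

$$\phi_z:=\min_i\{\operatorname{dist}(\cdot,R_i)+4\rho_i\},\qquad R_z:=\{x\in\mathbb R:\ \phi_z(x)\le12\rho\}.$$

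Then $\omega_{u_z}\le\omega$. The function $r_z^0$ is non-decreasing and 1-Lipschitz, and it equals $0$ near $-\infty$ and $1$ near $+\infty$. Define $r_z^\eta$ from it by (2).

We claim that $R_z$ is non-empty and compact, with

$$\operatorname{dist}(x,R_z)=\big(\phi_z(x)-12\rho\big)_+. \tag{4}$$

Choose $j$ with $\rho_j=\rho$. If $\rho_i>3\rho$, then (3) gives

$$\operatorname{dist}(x,R_i)+4\rho_i\ \ge\ \operatorname{dist}(x,R_j)-2(\rho_i+\rho)+4\rho_i\ \ge\ \operatorname{dist}(x,R_j)+4\rho .$$

So the minimum defining $\phi_z$ may be restricted to indices with $\rho_i\le3\rho$. For these indices, $12\rho-4\rho_i\ge0$. Hence $R_z$ is the union, over these indices, of the closed $(12\rho-4\rho_i)$-neighbourhoods of $R_i$. This proves the claim.

Set $Dz:=\Psi(u_z,R_z,r_z^\eta,v_z)$, and let $\delta=|z-z'|_\infty$. The definitions and (4) give

$$\|u_z-u_{z'}\|\le3\omega(\delta),\qquad\|r_z^\eta-r_{z'}^\eta\|\le6\delta,\qquad|v_z-v_{z'}|\le\delta,\qquad d_H(R_z,R_{z'})\le16\delta.$$

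By Lemma 3.4,

$$d(Dz,Dz')\le\max\{22\delta,\ 3\omega(\delta)+\omega(80\delta)\}\le83\,\omega(\delta).$$

If $z=Ef_j$, then $\rho=0$ and $\rho_i=d_{ij}$. By (3), the data of $z$ are $u_j$, $R_j$, $r_j^0$ and $f_j(1)$. Lemma 3.6(1) completes the proof. ∎

### 3.5 Two choices of clocks

The first clock gives equal weight to the first $N$ oscillation numbers. We allow real values of $N$ for later use.

**Lemma 3.8.** *Let $N\ge1$ be real. For step functions $f$, the clocks*

$$\tau_f^N(t):=\frac1{2N}\int_0^No_{\lceil y\rceil}(f,t)\,\mathrm dy$$

*are compatible. For the gauge $\omega(x)=4Nx$, the defect is at most $2o_{\lfloor N\rfloor}(f)$.*

*Proof.* Compatibility follows from Lemma 3.2(1). Let $s<t$ and $c=|f(t)-f(s)|$. Put $\beta_k(\cdot)=\min\{o_k(f,\cdot),c/2\}$ for $k\ge1$, and $\beta_0=c/2$.

Every real number differs by at least $c/2$ from $f(s)$ or from $f(t)$. Any chain of times in $[0,s]$ can thus be prolonged within $[0,t]$ by an increment of at least $c/2$. Hence $\beta_k(t)\ge\beta_{k-1}(s)$, and

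$$o_k(f,t)-o_k(f,s)\ \ge\ \beta_k(t)-\beta_k(s)\ \ge\ \beta_{k-1}(s)-\beta_k(s).$$

Summing over $k\le\lfloor N\rfloor$ gives $2N(\tau_f^N(t)-\tau_f^N(s))\ge c/2-o_{\lfloor N\rfloor}(f)$, as required. ∎

The second clock uses that the $(p+1)$-variation is a Lipschitz function on $V_p$.

**Lemma 3.9.** *Let $p\ge1$. For step functions $f\in V_p$, the clocks*

$$\tau_f(t):=\frac{\operatorname{var}_{p+1}(f,t)}{2(p+1)}$$

*are compatible. For the gauge $\omega(x)=x+2x^{1/(p+1)}$, the defect is zero.*

*Proof.* Let $f,g\in V_p$. For a partition of $[0,t]$, let $x_i$ and $y_i$ be the absolute increments of $f$ and $g\circ\lambda$. By convexity,

$$\sum_i(x_i^{p+1}-y_i^{p+1})\le(p+1)\sum_ix_i^p(x_i-y_i)\le2(p+1)\|f-g\circ\lambda\|.$$

Taking suprema and exchanging the two functions proves compatibility. Next, for $s<t$,

$$|f(t)-f(s)|^{p+1}\le\operatorname{var}_{p+1}(f,t)-\operatorname{var}_{p+1}(f,s)=2(p+1)(\tau_f(t)-\tau_f(s)).$$

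Since $2(p+1)\le2^{p+1}$, the defect vanishes. ∎

## 4 Sharp approximation theorems

We now combine the obstruction with the construction. The numerical constants have not been optimized.

### 4.1 Accuracy versus Lipschitz constants

**Theorem 4.1.**

1. *Let $K\subset\mathcal D$ be totally bounded, $N\in\mathbb N$ and $\varepsilon>0$. There are a 1-Lipschitz landmark encoder $E$ and a $332N$-Lipschitz decoder $D$ such that*
$$d(f,DEf)\le2o_N(f)+\varepsilon\qquad\text{for all }f\in K.$$
2. *If $K\supseteq\mathcal S_{k,a}$ and $1\le L\le k/64$, then $\operatorname{err}(K,L)\ge a/40$.*

*Proof.* (1) Choose finitely many step functions such that each $f\in K$ is within $\delta$ of one of them, say $f_i$. Apply Proposition 3.7 with the clocks of Lemma 3.8. The decoder is $332N$-Lipschitz, and

$$d(f,DEf)\le\delta+\max\{\eta,2o_N(f_i)\}+332N\delta\le2o_N(f)+\eta+(332N+5)\delta.$$

Take $\eta$ and $\delta$ small.

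(2) Let $m=\lceil14L\rceil$. Then $4m+4\le64L\le k$, so $K_{m,a}\subseteq K$. Suppose a pair with $\operatorname{Lip}(E)\operatorname{Lip}(D)\le L$ had error less than $a/40$. Theorem 2.4 would give $La/m>3a/40$, contradicting $m\ge14L$. ∎

The two bounds match on every class defined by a decay rate for the oscillation numbers.

**Corollary 4.2.**

1. *Let $b_1\ge b_2\ge\dots$ tend to zero, and let $K_b=\{f:\|f\|\le b_1,\ o_k(f)\le b_k\text{ for all }k\}$. For $L\ge332$,*
$$\tfrac1{40}\,b_{\lceil64L\rceil}\le\operatorname{err}(K_b,L)\le2\,b_{\lfloor L/332\rfloor}.$$
2. *For all $p\ge1$ and $L\ge1$,*
$$\tfrac1{2600}\,L^{-1/p}\le\operatorname{err}(V_p,L)\le1328\,L^{-1/p}.$$
3. *We have $\operatorname{err}(\mathcal S_{k,1},L)\ge1/40$ for $1\le L\le k/64$, and $\operatorname{err}(\mathcal S_{k,1},L)=0$ for $L\ge332(k+1)$.*

*Proof.* All three classes are totally bounded by Lemma 3.2. For $L\ge332$, the upper bounds follow from Theorem 4.1(1) with $N=\lfloor L/332\rfloor\ge L/664$. For $L<332$ in (2), use the zero decoder.

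The lower bounds follow from Theorem 4.1(2). In (1) and (2), take $k=\lceil64L\rceil\le65L$ and use $\mathcal S_{k,b_k}\subseteq K_b$ and $\mathcal S_{k,k^{-1/p}}\subseteq V_p$. ∎

### 4.2 The optimal Hölder exponent

Bounded Lipschitz constants thus prevent convergence on $V_p$. Convergence becomes possible with Hölder continuous decoders.

**Theorem 4.3.** *Let $p\ge1$.*

1. *There are pairs $(E_n,D_n)$ with 1-Lipschitz encoders such that $D_nE_n\to\mathrm{id}$ uniformly on $V_p$ and*
$$d(D_nz,D_nz')\le332\,|z-z'|_\infty^{1/(p+1)}\qquad\text{for all }n,z,z'.$$
2. *Let $(E_n,D_n)$ be any pairs with $D_nE_n\to\mathrm{id}$ uniformly on compact subsets of $V_p$, and let $0<\delta\le1$. For all large $n$,*
$$\omega_{D_n}(\omega_{E_n}(\delta))\ge\delta^{1/(p+1)}/214 .$$
*Moreover, for all large $n$ there are $f\in V_p$ and a latent vector $z$ with*
$$\|z-E_nf\|_{Z_n}\le\omega_{E_n}(\delta),\qquad d(D_nz,f)\ge\delta^{1/(p+1)}/160.$$

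*In particular, if the encoders in (2) are $\alpha$-Hölder and the decoders are $\beta$-Hölder with bounded constants, then $\alpha\beta\le1/(p+1)$.*

*Proof.* (1) As landmarks, take a finite $1/n$-net of step functions in $V_p$. Apply Proposition 3.7 with $\eta=1/n$ and the clocks of Lemma 3.9. Precede the decoder by coordinatewise clipping to $[0,2]$, which fixes $E_n(V_p)$.

For $0\le x\le2$ we have $x+2x^{1/(p+1)}\le4x^{1/(p+1)}$, which gives the Hölder bound. The error on $V_p$ is at most $2/n+332n^{-1/(p+1)}$.

(2) Put $m=\lceil\delta^{-p/(p+1)}\rceil$ and $a=\delta^{1/(p+1)}/16$. Then $a/m\le\delta$ and

$$(4m+4)a^p\le8ma^p\le16^{1-p}\le1.$$

So $K_{m,a}$ is a compact subset of $V_p$, and Theorem 2.4 applies for all large $n$. ∎

### 4.3 One sequence for all compact sets

The decoders above depend on the class of paths. We remove this dependence by letting the decoder choose its clock from the latent vector. For $f\in\mathcal D$ and $s>0$ define

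$$\Omega_f(s):=\min_{k\in\mathbb N}\{o_k(f)+ks\}.$$

This function is non-decreasing in $s$. It satisfies $\Omega_f(s)\ge s$ and $|\Omega_f(s)-\Omega_g(s)|\le2d(f,g)$.

**Theorem 4.4.** *Let $(f_i)$ be a dense sequence of distinct step functions. Let $E_n$ be the landmark encoder of $f_1,\dots,f_n$, and put $\varepsilon_n(f)=2\min_{i\le n}d(f,f_i)+1/n$. There are uniformly continuous decoders $D_n:\mathbb R^n\to\mathcal D$ such that*

$$d(D_nz,f)\le1022\;\Omega_f\big(|z-E_nf|_\infty+\varepsilon_n(f)\big)\qquad\text{for all }f\in\mathcal D,\ z\in\mathbb R^n. \tag{5}$$

*In particular, $\mathcal D([0,R])$ has the output-EDAP for every $R>0$ and every metric inducing the Skorohod topology.*

*Proof.* Fix $n$, and write $E=E_n$ and $\eta=1/n$. For real $N\ge1$, let $D^N$ be the decoder constructed in Proposition 3.7 from the clocks and gauge of Lemma 3.8. Define

$$w(z):=\min_{i\le n}\Omega_{f_i}(\rho_i(z)+\eta),\qquad N(z):=\frac{w(z)}{\rho(z)+\eta}\ge1,\qquad\widetilde Dz:=D^{N(z)}z.$$

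**Step 1: continuity.** Since $f_i$ is a step function, $\Omega_{f_i}$ is a minimum of finitely many affine functions. Thus $z\mapsto N(z)$ is continuous. Each $D^N$ is $332N$-Lipschitz, so it remains to show that $N\mapsto D^Nz$ is continuous for fixed $z$.

The clocks depend continuously on $N$ in the supremum norm. By Lemma 3.6(2) with $\lambda=\mathrm{id}$, the sets $R_i$ vary continuously in $d_H$, and the functions $r_i^0$ vary continuously in the supremum norm. By their definition, the functions $u_i$ vary continuously in the supremum norm on each bounded interval.

The defining formulas and (4) transfer these properties to $R_z$, $r_z^\eta$ and $u_z$. Lemma 3.4 now shows that $N\mapsto D^Nz$ is continuous. Hence $\widetilde D$ is continuous.

**Step 2: distance to the nearest landmark.** Fix $z$ and omit it from the notation. Choose $j$ with $\rho_j=\rho$, and choose $i,k$ with $w=o_k(f_i)+k(\rho_i+\eta)$. Then $k\le w/(\rho_i+\eta)\le N$, so

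$$o_{\lfloor N\rfloor}(f_j)\le o_k(f_j)\le o_k(f_i)+2(\rho_i+\rho_j)\le4w.$$

Since $N\rho\le w$ and $\eta\le w$, Proposition 3.7 yields

$$d(\widetilde Dz,f_j)\le332N\rho+\max\{\eta,8w\}\le340w.$$

**Step 3: distance to an arbitrary path.** Let $f_l$ be a landmark nearest to $f$, and put $s=|z-Ef|_\infty+d(f,f_l)+\eta$. Then $\rho_l+\eta\le s$, and so

$$w\le\Omega_{f_l}(s)\le\Omega_f(s)+2d(f,f_l)\le3\Omega_f(s).$$

Also $d(f,f_j)=|Ef-Ef_j|_\infty\le|z-Ef|_\infty+\rho\le2s$. Together with Step 2, this gives

$$d(\widetilde Dz,f)\le1022\,\Omega_f(s).$$

**Step 4: uniform continuity.** Let $\Pi$ be coordinatewise clipping to a compact cube containing $Ef_1,\dots,Ef_n$. Set $D_n=\widetilde D\circ\Pi$, which is uniformly continuous. Since the cube contains $Ef_l$,

$$|\Pi z-Ef|_\infty\le|z-Ef|_\infty+|\Pi Ef-Ef|_\infty\le|z-Ef|_\infty+d(f,f_l).$$

Applying Step 3 to $\Pi z$ proves (5).

**Step 5: the output-EDAP.** For every $k$, inequality (5) gives

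$$d(D_nE_nf,f)\le1022\big(o_k(f)+k\varepsilon_n(f)\big).$$

On a compact set, $o_k\to0$ and $\varepsilon_n\to0$ uniformly. Choosing first $k$ and then $n$ shows that $D_nE_n\to\mathrm{id}$ uniformly on that set.

Uniform convergence to the identity on compact sets does not depend on the compatible metric. Neither does the uniform continuity of $D_n$, since it factors through $\Pi$. Rescaling time gives the claim for $[0,R]$. ∎

**Remark 4.5.** Let $f\in V_p$ and $0<\delta\le1$. Taking $k=\lceil\delta^{-p/(p+1)}\rceil$ gives $\Omega_f(\delta)\le3\delta^{1/(p+1)}$. Since $V_p$ is totally bounded, $\varepsilon_n\to0$ uniformly on it. Hence the sequence in Theorem 4.4 satisfies

$$\limsup_{n\to\infty}\ \sup_{f\in V_p}\ \sup_{|z-E_nf|_\infty\le\delta}d(D_nz,f)\le3066\,\delta^{1/(p+1)}$$

for all $p\ge1$ at once. By Theorem 4.3(2), no convergent sequence with 1-Lipschitz encoders has a smaller order, even if it is designed for one value of $p$.

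## 5 Applications

### 5.1 Operators with values in Skorohod spaces

We recall the main theorem of [8, Section 4]. A metric space $\mathcal X$ has the *input-EDAP* if there are maps $E_n^{\mathcal X}$ into finite-dimensional spaces and continuous maps $D_n^{\mathcal X}:\overline{E_n^{\mathcal X}(\mathcal X)}\to\mathcal X$ with two properties:

- $D_n^{\mathcal X}E_n^{\mathcal X}\to\mathrm{id}$ uniformly on compact sets;
- for some fixed radii $r(n)$, each compact set is mapped by $E_n^{\mathcal X}$ into the ball of radius $r(n)$ around $0$ for all large $n$.

Let $\mathcal F$ be a class of maps that approximates continuous maps between Euclidean spaces uniformly on compact sets. Suppose that $\mathcal X$ has the input-EDAP and $\mathcal Y$ has the output-EDAP. The theorem states that for every continuous $G:\mathcal X\to\mathcal Y$ there are $\varphi_n\in\mathcal F$ with $D_n^{\mathcal Y}\circ\varphi_n\circ E_n^{\mathcal X}\to G$ uniformly on every compact set. Theorems 4.4 and A.1 therefore give the following.

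**Corollary 5.1.** *If $\mathcal X$ has the input-EDAP, then statement (B) holds, with $\varphi_n\in\mathcal F$, for every continuous operator from $\mathcal X$ into $\mathcal D([0,R])$ or $\mathcal D([0,\infty))$.*

For Lipschitz operators, we can also control each building block.

**Corollary 5.2.** *Let $\mathcal X$ be a metric space, $G:\mathcal X\to\mathcal D$ be $\kappa$-Lipschitz, $K\subseteq\mathcal X$ be compact, $N\in\mathbb N$ and $\varepsilon>0$. With maximum norms on the latent spaces, there are a 1-Lipschitz encoder $E^{\mathcal X}$, a $\kappa$-Lipschitz ReLU network $\varphi$ and a $332N$-Lipschitz decoder $D$ such that*

$$d\big(Gx,(D\circ\varphi\circ E^{\mathcal X})x\big)\le2o_N(Gx)+\varepsilon\qquad\text{for all }x\in K.$$

*Proof.* Take $(E,D)$ from Theorem 4.1(1) for the set $G(K)$ and the tolerance $\varepsilon/2$. Let $x_1,\dots,x_q$ be a $\delta$-net of $K$. Put

$$E^{\mathcal X}x=\big(d_{\mathcal X}(x,x_i)\big)_{i\le q},\qquad\varphi_j(z)=\min_{i\le q}\big\{(EGx_i)_j+\kappa|z-E^{\mathcal X}x_i|_\infty\big\}.$$

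The map $\varphi$ is $\kappa$-Lipschitz. It is built from affine maps, maxima and minima, so it is a ReLU network. It satisfies $\varphi(E^{\mathcal X}x_i)=EGx_i$, and hence $|\varphi(E^{\mathcal X}x)-EGx|_\infty\le2\kappa\delta$ on $K$. Choose $\delta$ with $664N\kappa\delta\le\varepsilon/2$. ∎

In the worst case over $K$, this bound is optimal up to a constant factor. Take $G=\mathrm{id}$ and $K=K_{m,a}$ with $m=14\cdot332N$. Then $o_N\le a$ on $K$. Theorem 2.4, applied with the decoder $D\circ\varphi$, forces an error of at least $a/40$.

### 5.2 Barycentres

A common way to decode into a metric space is to output a probability measure and take its barycentre; see [12]. In the Skorohod space, this cannot be done with a uniform modulus.

**Corollary 5.3.** *Equip the finitely supported probability measures on $\mathcal D$ with the 1-Wasserstein distance. There is no uniformly continuous map $\beta$ from this space to $\mathcal D$ with $\beta(\delta_f)=f$ for all $f$.*

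*Proof.* By Kantorovich–Rubinstein duality, these measures form a convex subset of a normed space, and $f\mapsto\delta_f$ is an isometry. Theorem 2.4 with $a=1$ gives $\omega_\beta(1/m)>3/40$ for every $m$. ∎

## 6 Conclusion

Skorohod spaces have the output-EDAP, so the compact-set-independent theorem of Gödeke and Fernsel applies to operators with càdlàg outputs. On $\mathcal D([0,1])$, this property cannot be strengthened to give a common modulus of continuity for the encoders and decoders. The loss is governed by the oscillation numbers. It produces the error floor $L^{-1/p}$ and the Hölder exponent $1/(p+1)$ on the unit ball of $p$-variation.

Three questions remain. First, we have not optimized the latent dimension, which in our construction is a covering number. Second, the quantitative upper bounds are proved for $d$ only, although the lower bounds also hold for $d^\circ$. Third, we have not determined the best modulus of the composite map $D\circ E$ when no bound is imposed on its two factors.

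## A The half-line

We use the following description of convergence in $\mathcal D([0,\infty))$; see [1, Section 16] and [10, Proposition 3.5.3]. We have $f_n\to f$ if and only if there are increasing homeomorphisms $\lambda_n$ of $[0,\infty)$ such that $\lambda_n\to\mathrm{id}$ and $f_n\circ\lambda_n\to f$, both locally uniformly.

**Theorem A.1.** *The space $\mathcal D([0,\infty))$ has the output-EDAP for every metric inducing the Skorohod topology.*

*Proof.* Let $q(s)=s/(1+s)$, and let $\operatorname{clip}_n$ denote truncation to $[-\frac\pi2+\frac1n,\frac\pi2-\frac1n]$. Define $A:\mathcal D([0,\infty))\to\mathcal D$ and $B_n:\mathcal D\to\mathcal D([0,\infty))$ by

$$Af(t)=(1-t)\arctan f(q^{-1}(t))\quad(t<1),\qquad Af(1)=0,$$

$$B_ng(s)=\tan\Big(\operatorname{clip}_n\big((1+s)\,g(q(s))\big)\Big).$$

Conjugation by $q$ identifies time changes of $[0,\infty)$ with elements of $\Lambda$. By monotonicity, locally uniform convergence to the identity on $[0,\infty)$ corresponds to uniform convergence on $[0,1]$. Together with the bound $|Af(t)|\le\frac\pi2(1-t)$, this shows that $A$ is continuous.

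If $g_k\to g$ in $\mathcal D$, then after the conjugated time changes, the functions $(1+s)g_k(q(s))$ converge locally uniformly to $(1+s)g(q(s))$. Hence each $B_n$ is continuous. If $g=Af$, the limit is $\arctan f$, which stays away from $\pm\pi/2$ on bounded intervals. Therefore

$$B_{n_k}g_k\to f\qquad\text{whenever }g_k\to Af\text{ and }n_k\to\infty.$$

Take $(E_n,D_n)$ from Theorem 4.4. The encoders $E_nA$ are continuous. The decoders $B_nD_n$ are uniformly continuous, since they factor through clipping to a compact cube.

Let $h_k\to f$ in $\mathcal D([0,\infty))$ and $n_k\to\infty$. The set $\{Ah_k:k\in\mathbb N\}\cup\{Af\}$ is compact, so $D_{n_k}E_{n_k}Ah_k\to Af$. Hence $B_{n_k}D_{n_k}E_{n_k}Ah_k\to f$. By sequential compactness, $B_nD_nE_nA\to\mathrm{id}$ uniformly on every compact set. ∎
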